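\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\vol}{\operatorname{vol}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Limits of Signature Methods:\\ Information Content and Fake Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information the signature of a path contains, and the finest scale on which a truncated signature can tell a real Brownian motion from a smooth fake. Let $q=d+1$ be the dimension of the time-augmented path. We first show that the signatures of paths of length at most one have metric entropy $\exp\big((1+o(1))\sqrt{2\log q\,\log(1/\delta)}\big)$ at accuracy $\delta$. The same expression is the least dimension of a feature set from which the signature can be stably recovered, and random projections attain it. We then establish a sharp threshold for forgery. There is an absolutely continuous process of length at most $q^{N/2+o(N)}$, uniformly within $q^{-N/2+o(N)}$ of a Brownian motion, whose signature truncated at level $N$ has exactly the Brownian law at every time. Conversely, a single test on that truncated signature rejects every path of length at most $q^{(1/2-\varepsilon)N}$ and moderate $2$-variation, with vanishing probability of a false alarm.
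\end{abstract}

\noindent\textit{Keywords:} Signature, Randomized signature, Dyadic signature, Metric entropy, Fake Brownian motion, Anomaly detection

\section{Introduction}

A signature based anomaly detector replaces a time series by finitely many features built from its iterated integrals and passes them to a classifier. What is lost in the first step cannot be recovered in the second. The information held by the features therefore limits every such method, supervised or not.

\citet{AGTZ} use this scheme to separate real from fake Brownian price paths and to find pump and dump attempts. They observe that randomized signatures of modest dimension perform as well as truncated signatures, and they mention dyadic signatures as another means of compression. Their study raises two quantitative questions. How many numbers are needed to retain the information in a signature? And how good must a fake Brownian motion be to escape a signature truncated at level $N$?

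Factorial decay, the usual justification of truncation, answers neither question. For a time-augmented path in $\RR^q$ it shows that the coordinates fall below $\delta$ at a level of about $\log(1/\delta)/\log\log(1/\delta)$. It ignores that signatures fill only a very thin part of the box which these bounds describe. We shall see that the level which governs the information content is much lower, namely $\sqrt{2\log_q(1/\delta)}$.

On the side of compression, the closest work is \citet{CGGOT}, who derive randomized signatures from Johnson--Lindenstrauss projections. \citet{GMT} show that the linear independence assumed in the universality argument of \citet{AGTZ} fails in fixed dimension. They recover $m$ levels of the signature from the whole flow of a deeper system of dimension $m-1$. Signatures on nested subintervals were used as features by \citet{YJNL}, and low order signatures on one fine grid underlie the log-ODE method \citep{MSKFL}. Optimizing the mesh and the order of a single grid gives an entropy bound of the same shape as ours, with the constant $2$ in place of $\sqrt2$. Rates for linear signature expansions are studied by \citet{HSSWZ} and \citet{ABPR}. We know of no earlier matching upper and lower bounds for the entropy of signatures.

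On the side of forgery, non-Brownian martingales with Brownian marginals were constructed by \citet{HK} and \citet{Albin}, and \citet{FWY} match the marginals of any fixed order. Cubature formulas \citep{LV} match the \emph{mean} of the truncated Brownian signature with paths of bounded variation. Signature tests for real and simulated paths are developed by \citet{ABJ} and \citet{GJLLS}. These works do not determine what it costs to match the whole \emph{law} of the truncated signature as the level grows.

We make three contributions. First, we compute the metric entropy of the set of signatures, with the sharp constant in the exponent (Theorem \ref{thm:entropy}). The upper bound shows that a variant of dyadic signatures, in which the level drops by one at each subdivision, is optimal. Second, we deduce the optimal dimension of a randomized feature set (Theorem \ref{thm:JL}). Third, we find the exact exponent for detecting smooth fakes (Theorem \ref{thm:fake}). Consider a forger whose paths have length at most $\sqrt n$, like a random walk with $n$ steps, and $2$-variation $n^{o(1)}$. Every such forger is caught at level $(1+\varepsilon)\log_q n$, and some such forger is invisible to all classifiers at level $(1-\varepsilon)\log_q n$.

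The main difficulty is a lower bound for a Jacobian determinant of exponentially large size. We obtain it by evaluating the determinant on a tree-like path, whose own signature is trivial, and then using that its coefficients are rational. This relies on Mahler's measure of a polynomial \citep{Mahler}. The construction of the fake borrows the entropy method of \citet{Nash} and the probability flow equation familiar from \citet{Song}.

Section \ref{sec:methods} proves the two estimates and the entropy theorem. Section \ref{sec:applications} applies them to randomized signatures and to fake Brownian motions, and Section \ref{sec:conclusion} discusses what remains open.

\section{Methodology}\label{sec:methods}

Throughout, $d\ge1$ is fixed and $q=d+1$. Constants $c,C$ depend only on $d$ and may change from line to line.

\subsection{Signatures}

A path is a continuous map $x:[0,1]\to\RR^d$ with $x_0=0$, and we write $x_{s,t}=x_t-x_s$. Time is always added as the component $x^0_t=t$. For a word $w$ in the letters $0,1,\dots,d$, let $|w|$ be its length, $|w|_0$ its number of zeros, and $|w|_+=|w|-|w|_0$. A \emph{factor} of $w$ is a block of consecutive letters. There are fewer than $2q^m$ words of length at most $m$.

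\begin{definition}[Signature]
The signature $S_I(x)$ of a path of bounded variation on an interval $I$ is the tensor series with coordinates
\[
S_I(x)^w=\int_{t_1<\dots<t_k,\ t_j\in I}dx^{w_1}_{t_1}\cdots dx^{w_k}_{t_k},\qquad w=w_1\cdots w_k .
\]
We omit $I$ when $I=[0,1]$. The truncation to words of length at most $N$ is $S^N_I(x)$, an element of the truncated tensor algebra $T^N$ with generators $e_0,\dots,e_d$. For a standard Brownian motion $B$ in $\RR^d$ the integrals are taken in the sense of Stratonovich.
\end{definition}

By Chen's identity, concatenation of paths corresponds to the tensor product of signatures. We refer to \citet{LCL} and \citet{FV} for this and other standard facts.

\begin{definition}[Length and $2$-variation]
Let $\len(x;I)$ be the total variation of $x$ on $I$, and put
\[
V(x;I)^2=\sup\sum_{[s,t]}\Big(|x_{s,t}|^2+\Big|\int_s^t x_{s,u}\otimes dx_u\Big|\Big),
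\]
where the supremum runs over the partitions of $I$. Neither quantity includes the time component. We denote by $\mathcal F(L,\Lambda)$ the set of paths with $\len(x)\le L$ and $V(x)\le\Lambda$.
\end{definition}

For $d=1$, $V(x)^2$ is $3/2$ times the largest realized variance of $x$ over all choices of sampling times. In general $V^2\le\frac32\len^2$. For a path of bounded variation, $V(x;[s,t])^2$ is continuous in $(s,t)$ and superadditive.

\begin{lemma}\label{lem:lyons}
There is $K=K(d)\ge1$ with the following property. If $x$ has bounded variation, $|I|\le3T$ and $V(x;I)\le4\rho$, then
\[
\sum_w|S_I(x)^w|\,T^{-|w|_0}\rho^{-|w|_+}\le K .
\]
\end{lemma}

\begin{proof}
The summands are the absolute values of the signature coordinates of $(t/T,x_t/\rho)$. On $[s,t]\subset I$, level $k\in\{1,2\}$ of this signature is bounded by $\omega(s,t)^{k/2}$, where
\[
\omega(s,t)=C\big((t-s)/T+V(x;[s,t])^2/\rho^2\big).
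\]
The function $\omega$ is continuous, superadditive and bounded by a constant. By the extension theorem \citep[Theorem 3.7]{LCL}, such bounds on the first two levels imply the bound $(C\omega)^{k/2}/\Gamma(k/2+1)$ on every level $k$. This remains summable after multiplication by $q^k$.
\end{proof}

\subsection{Signatures on Nested Partitions}

We split a path into $q^a$ pieces for $a=1,\dots,n$, and record the signature of each piece up to level $n-a$. Every generation then costs about $q^n$ numbers. The next proposition shows that the gains in accuracy from the different generations multiply.

\begin{proposition}\label{prop:cover}
Let $L,\Lambda>0$, $n\ge1$ and $\rho_a=\min(Lq^{-a},\Lambda q^{-a/2})$. Let $\mathcal W$ be a set of words which contains all factors of its elements. Suppose that $\theta_1,\dots,\theta_n\in(0,1]$ satisfy
\begin{equation}\label{eq:theta}
q^{-|w|_0}(\rho_a/\rho_{a-1})^{|w|_+}\le\theta_a\qquad\text{for all }w\in\mathcal W\text{ with }|w|>n-a,
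\end{equation}
and put $\Theta=\theta_1\cdots\theta_n$. Then $\mathcal F(L,\Lambda)$ can be divided into at most $(5K/\Theta)^{2nq^n}$ classes such that any two paths $x,y$ in one class satisfy
\[
\sum_{w\in\mathcal W}|S(x)^w-S(y)^w|\,\rho_0^{-|w|_+}\le C^n\Theta .
\]
\end{proposition}

\begin{proof}
For a tensor series $g$ put
\[
\|g\|_a=\sum_{w\in\mathcal W}|g^w|\,q^{a|w|_0}\rho_a^{-|w|_+}.
\]
These seminorms increase with $a$. They are submultiplicative because $\mathcal W$ is closed under taking factors.

For $x\in\mathcal F(L,\Lambda)$ consider the clock
\[
t\longmapsto t+\len(x;[0,t])/L+V(x;[0,t])^2/\Lambda^2 .
\]
It is continuous, strictly increasing and at most $3$. The intervals of generation $a$ are obtained by dividing $[0,1]$ into $q^a$ parts with equal increments of the clock. They depend on $x$, but they are always indexed by the same $q$-ary tree. An interval of generation $a$ has duration at most $3q^{-a}$ and satisfies $V\le4\rho_a$. By Lemma \ref{lem:lyons}, the signature over any of its subintervals has $\|\cdot\|_a\le K$.

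For $1\le a\le n$, take the ball of radius $K$ for $\|\cdot\|_a$ in the span of the words of $\mathcal W$ of length at most $n-a$. Divide it into at most $(5K/\Theta)^{2q^{n-a}}$ cells of diameter at most $\Theta$. Put two paths in the same class if their truncated signatures lie in the same cell at every node of generations $1,\dots,n$. This gives the stated number of classes.

Let $x,y$ be in one class. Let $\epsilon_a$ be the largest $\|\cdot\|_a$-distance between their signatures at a node of generation $a$, so that $\epsilon_n\le2K$. We now measure the difference at such a node in $\|\cdot\|_{a-1}$. The words of length at most $n-a$ contribute at most $\Theta$. By \eqref{eq:theta}, the longer words contribute at most $\theta_a\epsilon_a$.

If $g_1,\dots,g_q$ and $g_1',\dots,g_q'$ are the signatures of $x$ and $y$ at the children of a node of generation $a-1$, then
\[
g_1\cdots g_q-g_1'\cdots g_q'=\sum_{r=1}^q(g_1\cdots g_{r-1})(g_r-g_r')(g_{r+1}'\cdots g_q').
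\]
The outer factors are signatures over subintervals of the parent. Hence $\epsilon_{a-1}\le qK^2(\theta_a\epsilon_a+\Theta)$. Downward induction gives $\epsilon_a\le2K(2qK^2)^{n-a}\theta_{a+1}\cdots\theta_n$, and the case $a=0$ is the claim.
\end{proof}

\subsection{The Volume Occupied by One Level}

We turn to the converse estimate. The first tool bounds a Gaussian polynomial from below by one of its coefficients, with a loss that does not depend on the number of variables. Recall that the Newton polytope of a polynomial is the convex hull of the exponents of its monomials.

\begin{lemma}\label{lem:mahler}
Let $P$ be a real polynomial of degree $m\ge1$, and let $P_m$ be its homogeneous part of degree $m$. Let $c_\alpha$ be the coefficient of $P_m$ at a vertex $\alpha$ of the Newton polytope of $P_m$. If $\xi$ is a standard Gaussian vector, then
\[
\PP\big(|P(\xi)|\le|c_\alpha|\,r^m\big)\le Cr\qquad\text{for all }r>0,
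\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
By Jensen's formula, the mean of $\log|R|$ over the unit circle is at least the logarithm of the modulus of the leading coefficient, for every Laurent polynomial $R$. We use this twice.

Let $\xi'$ be an independent copy of $\xi$, and put $\zeta=(\xi-\mathrm i\xi')/2$. For $|z|=1$, the vector $z\zeta+z^{-1}\bar\zeta$ has the law of $\xi$. The coefficient of $z^m$ in $P(z\zeta+z^{-1}\bar\zeta)$ is $P_m(\zeta)$. Hence $\EE\log|P(\xi)|\ge\EE\log|P_m(\zeta)|$.

Choose an integer vector $k$ such that $\alpha$ is the only exponent of $P_m$ which maximizes the scalar product with $k$. For $|z|=1$, the vector $(z^{k_j}\zeta_j)_j$ has the law of $\zeta$. Hence
\[
\EE\log|P_m(\zeta)|\ge\EE\log|c_\alpha\zeta^\alpha|\ge\log|c_\alpha|-m .
\]
Here we used that $|\zeta_j|^2$ is exponential with mean $1/2$, so that $\EE\log|\zeta_j|>-1$.

It follows that $\EE|P(\xi)|^{1/m}\ge|c_\alpha|^{1/m}/e$. The inequality of \citet[Theorem 8]{CW} states that
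\[
\EE|P(\xi)|^{1/m}\cdot\PP(|P(\xi)|\le\eta)\le C\eta^{1/m}\qquad(\eta>0),
\]
and this completes the proof.
\end{proof}

Let $N$ be large and put $b=\lceil N^{2/3}\rceil$.

\begin{definition}[Balanced words]
A word of length at most $N$ is \emph{balanced} if each of its factors $v$ satisfies $\big||v|_0-|v|/q\big|\le b$.
\end{definition}

By Hoeffding's inequality, the unbalanced words form a fraction at most $2N^2\exp(-2N^{1/3})$ of the words of length $N$. For $H\in\{\frac12,1\}$ we put
\[
\kappa_H=\frac{Hd+1}{2q},\qquad\text{so that}\qquad\kappa_1=\frac12,\quad\kappa_{1/2}=\frac1{2q}+\frac d{4q}.
\]

\begin{proposition}\label{prop:volume}
For large $N$ there is a set $\mathcal C$ of $D\ge q^N/(4N)$ balanced words of length $N$ with the following property. Write $\pi(x)=(S(x)^w)_{w\in\mathcal C}\in\RR^D$. For $H\in\{\frac12,1\}$ there is a random path $X$ such that
\begin{equation}\label{eq:volume}
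\PP(\pi(X)\in E)\le Ce^{-\sqrt N}+\vol(E)\,q^{D(\kappa_HN^2+CN^{5/3})}
\end{equation}
for every Borel set $E\subset\RR^D$. For $H=\frac12$, $X$ is a standard Brownian motion. For $H=1$, $X$ is piecewise linear and $\PP(\len(X)>1)\le e^{-\sqrt N}$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of coordinates.} For a word $u$ of length $N$ let
\[
[u]=[e_{u_1},[e_{u_2},\dots,[e_{u_{N-1}},e_{u_N}]\dots]].
\]
These brackets span level $N$ of the free Lie algebra, which has dimension at least $q^N/(2N)$ by Witt's formula \citep{Reutenauer}. By antisymmetry in the last two letters, the brackets with $u_N\ne0$ already span it.

Consider the integer matrix of coordinates $[u]^w$, where $u_N\ne0$ and $|w|=N$. Deleting the unbalanced rows and columns leaves a matrix of rank $D\ge q^N/(4N)$. Fix a nonsingular $D\times D$ submatrix of it, with rows $\mathcal R$ and columns $\mathcal C$.

\emph{Step 2: a tree-like polygon.} Put $J=\lceil(N-1)/b\rceil$ and $T_j=q^{-(j+1)b}$. Set $H_0=1$ and $H_i=H$ for $1\le i\le d$. For a parameter $r>0$ we define polygons $\Gamma_{J+1},\dots,\Gamma_1$ in $\RR^q$. They serve only an algebraic purpose and may run backwards in time.

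The polygon $\Gamma_{J+1}$ is one segment with increment zero, called a \emph{probe}. The polygon $\Gamma_j$ is the concatenation, over all words $v$ with $0\le|v|\le b$, of the following three parts:
\begin{enumerate}
\item for each letter $i$ of $v$ in turn, a segment with increment $T_j^{rH_i}e_i$;
\item a copy of $\Gamma_{j+1}$;
\item the segments of the first part, traversed backwards.
\end{enumerate}
The segments of the first and third parts have generation $j$, and we assign generation $J$ to the probes. Every $\Gamma_j$ has signature $1$.

Number the segments of $\Gamma_1$ by $p$, and write $T(p)=T_j$ if $p$ has generation $j$. There are at most $3b(2q^b)^j$ segments of generation $j$, and $J\le N^{1/3}+1$. Therefore
\begin{equation}\label{eq:total}
\sum_pT(p)\le3bJ2^Jq^{-b}\le q^{-b/2}.
\end{equation}

Now give each segment a variable increment $(s_p,y_p)\in\RR\times\RR^d$, and let
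\[
G(s,y)=\prod_p\exp\Big(s_pe_0+\sum_{i=1}^dy_p^ie_i\Big)\in T^N .
\]
For a set $I$ of $D$ variables $y_p^i$ belonging to probes, let $M_I(s,y)$ be the Jacobian determinant of $(G^w)_{w\in\mathcal C}$ with respect to these variables. The coefficients of $G^w$ are integer multiples of $1/N!$. So every nonzero coefficient of $M_I$ has modulus at least $(N!)^{-D}$.

\emph{Step 3: a large monomial.} Define the \emph{size} of a monomial in $(s,y)$, without its coefficient, to be its value at $s_p=T(p)$, $y_p^i=T(p)^H$. We claim that some $M_I$ contains a monomial of size at least
\[
\sigma=\prod_{u\in\mathcal R}\sigma_u,\qquad\text{where}\quad\sigma_u=\prod_{k=1}^{N-1}T_{\lceil k/b\rceil}^{H_{u_k}} .
\]

Evaluate the derivatives of $G$ at the increments of $\Gamma_1$. If $g$ is the signature of the part of $\Gamma_1$ before a probe $p$, then $\partial G/\partial y_p^i=ge_ig^{-1}=\operatorname{Ad}(g)e_i$. Fix $u\in\mathcal R$ and put
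\[
g_k=\exp\big(T_{\lceil k/b\rceil}^{rH_{u_k}}e_{u_k}\big),\qquad1\le k\le N-1 .
\]
For every $A\subset\{1,\dots,N-1\}$, the ordered product $g_A=\prod_{k\in A}g_k$ is the signature before some probe. To reach that probe, choose in generation $j$ the word formed by the letters $u_k$ with $k\in A$ and $\lceil k/b\rceil=j$. In $T^N$ we have
\[
\sum_A(-1)^{N-1-|A|}\operatorname{Ad}(g_A)e_{u_N}
=(\operatorname{Ad}(g_1)-1)\cdots(\operatorname{Ad}(g_{N-1})-1)e_{u_N}
=\sigma_u^r\,[u].
\]

Take the determinant of these $D$ vectors in the coordinates $\mathcal C$. By Step 1 it is $\sigma^r$ times a nonzero integer. By multilinearity it is also a linear combination of the values of the $M_I$ at $\Gamma_1$, with coefficients independent of $r$. At $\Gamma_1$, each variable is either zero or has modulus equal to the $r$-th power of its size. If all monomials of all the $M_I$ had size less than $\sigma$, the combination would be $o(\sigma^r)$ as $r\to\infty$. This proves the claim, and we fix such an $I$.

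Since $u$ is balanced,
\[
\sum_{k=1}^{N-1}kH_{u_k}=\sum_{l=1}^{N-1}\sum_{k=l}^{N-1}H_{u_k}\le\sum_{l=1}^{N-1}\big(2\kappa_H(N-l)+b\big)\le\kappa_HN^2+Nb .
\]
Together with $T_{\lceil k/b\rceil}\ge q^{-k-2b}$ this gives
\begin{equation}\label{eq:size}
\sigma\ge q^{-D(\kappa_HN^2+3Nb)} .
\end{equation}

\emph{Step 4: the random path.} Take independent standard Gaussians $\tau_p\in\RR$ and $\xi_p\in\RR^d$. For $t\in[0,1]$ let $B_p(t)=t\xi_p+\beta_p(t)$. Here the $\beta_p$ are independent Brownian bridges if $H=\frac12$, and they vanish if $H=1$. Put $s_p=T(p)\tau_p^2$ and concatenate the pieces
\[
t\longmapsto T(p)^H\tau_p^{2H}B_p(t/s_p),\qquad0\le t\le s_p .
\]
The $p$-th piece has increment $y_p=T(p)^H\tau_p^{2H}\xi_p$. For $H=\frac12$ the concatenation is, given $\tau$, a Brownian motion on $[0,\sum_ps_p]$.

Let $F^w$, $w\in\mathcal C$, be its signature coordinates, and condition on the bridges. By Chen's identity, $F^w$ is a polynomial in $(\tau,\xi)$. It is homogeneous of degree $2|w|_0+2H|w|_+$ in $\tau$. Its degree in $\xi$ is at most $|w|_+$, and the part of that degree is $G^w(s,y)$.

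Let $P(\tau,\xi)$ be the Jacobian determinant of $(F^w)_{w\in\mathcal C}$ with respect to the variables $\xi_p^i$ corresponding to $I$. It has degree at most $3ND$, and its top homogeneous part is
\[
M_I(s,y)\prod_{y_p^i\in I}T_J^H\tau_p^{2H}.
\]
The passage from the exponents of $M_I$ to the exponents in $(\tau,\xi)$ is affine and injective. The logarithm of the size is linear in the exponent, so its maximum is attained at a vertex of the Newton polytope. Hence the top part of $P$ has a vertex coefficient of modulus at least $(N!)^{-D}T_J^D\sigma$. Lemma \ref{lem:mahler} with $r=e^{-\sqrt N}$, together with \eqref{eq:size}, gives
\[
\PP(|P|\le\eta)\le Ce^{-\sqrt N},\qquad\eta=q^{-D(\kappa_HN^2+CN^{5/3})}.
\]

\emph{Step 5: change of variables.} Let $X$ be the concatenation rescaled to the time interval $[0,1]$. For $H=\frac12$ we use Brownian scaling, so that $X$ is a standard Brownian motion. For $H=1$ we rescale time only. By \eqref{eq:total} and Markov's inequality, $\PP(\sum_ps_p>1)\le e^{-\sqrt N}$. For $H=1$ we obtain in the same way $\PP(\len(X)>1)\le e^{-\sqrt N}$.

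Condition on everything except the $D$ Gaussians corresponding to $I$, and suppose that $\sum_ps_p\le1$. The rescaling then multiplies each $F^w$ by a constant which is at least one. So $\pi(X)$ is a polynomial map $\RR^D\to\RR^D$ of degree at most $N$, whose Jacobian determinant has modulus at least $|P|$. By B\'ezout's theorem each point has at most $N^D$ nondegenerate preimages. By the area formula, the set where $\pi(X)\in E$ and $|P|>\eta$ has Lebesgue measure at most $N^D\vol(E)/\eta$. The Gaussian density is at most one, and \eqref{eq:volume} follows.
\end{proof}

\subsection{The Information Content of Signatures}

Let $\mathcal B$ be the set of paths of length at most one. We regard their full signatures as elements of $\ell^2$, indexed by words. Let $\mathcal N(\delta)$ be the least number of sets of diameter at most $\delta$ which cover $S(\mathcal B)$. Thus $\log_2\mathcal N(\delta)$ is the number of bits needed to describe a signature to accuracy $\delta$.

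\begin{theorem}\label{thm:entropy}
As $\delta\to0$,
\[
\log\log\mathcal N(\delta)=\sqrt{2\log q\,\log(1/\delta)}+O\big(\log^{1/3}(1/\delta)\big).
\]
\end{theorem}

\begin{proof}
We have $\mathcal B=\mathcal F(1,2)$, for which $\rho_a=q^{-a}$. Apply Proposition \ref{prop:cover} with $\mathcal W$ the set of all words and $\theta_a=q^{-(n-a+1)}$. It yields at most $\exp(Cn^3q^n)$ classes. The signatures in each class have diameter at most $C^nq^{-n^2/2}$ in $\ell^1$, and hence in $\ell^2$. This is at most $\delta$ for some $n=\sqrt{2\log_q(1/\delta)}+O(1)$, which proves the upper bound.

For the lower bound, $\pi(\mathcal B)$ lies in a union $E$ of $\mathcal N(\delta)$ cubes of side $\delta$. Proposition \ref{prop:volume} with $H=1$ gives, for large $N$,
\[
\tfrac12\le\mathcal N(\delta)\,\big(\delta\,q^{N^2/2+CN^{5/3}}\big)^D .
\]
Take the largest $N$ for which the bracket is at most $1/e$. Then $\log\mathcal N(\delta)\ge q^N/(4N)-1$ and $N=\sqrt{2\log_q(1/\delta)}-O(\log^{1/3}(1/\delta))$.
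\end{proof}

\begin{remark}
The lower bound uses a single level, close to $\sqrt{2\log_q(1/\delta)}$. Coordinates larger than $\delta$ occur up to level $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$. Yet all these further levels together leave the leading term of the exponent unchanged.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Randomized Signatures}

Some stability must be required of a compressed feature set, since one real number can otherwise encode anything.

\begin{definition}
A feature map $\Phi:\mathcal B\to\RR^k$ \emph{stores the signature to accuracy $\delta$} if $|\Phi|\le1/\delta$ and there is a $(1/\delta)$-Lipschitz readout $R:\RR^k\to\ell^2$ such that $\|R(\Phi(x))-S(x)\|\le\delta$ for all $x\in\mathcal B$.
\end{definition}

Let $\gamma_w$ be independent standard Gaussian vectors in $\RR^k$. The random projection of a signature $g$ is $\Pi g=k^{-1/2}\sum_wg^w\gamma_w$. By factorial decay, this series almost surely converges uniformly on $S(\mathcal B)$.

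\begin{theorem}\label{thm:JL}
Let $\varepsilon>0$, and let $\delta$ be sufficiently small.
\begin{enumerate}
\item[(i)] Every feature map which stores the signature to accuracy $\delta$ satisfies
\[
\log k\ge(1-\varepsilon)\sqrt{2\log q\,\log(1/\delta)}.
\]
\item[(ii)] If $\log k\ge(1+\varepsilon)\sqrt{2\log q\,\log(1/\delta)}$, then $x\mapsto\Pi S(x)$ stores the signature to accuracy $\delta$ with probability at least $1-Ce^{-ck}$. The readout can be taken $2$-Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Cover the ball of radius $1/\delta$ in $\RR^k$ by at most $(5\delta^{-3})^k$ sets of diameter $\delta^2$. This shows that $\mathcal N(3\delta)\le(5\delta^{-3})^k$, and Theorem \ref{thm:entropy} applies.

(ii) We use the standard chaining argument. Put $\delta'=\delta/23$, and choose $2^{-j}\delta'$-nets $A_j\subset S(\mathcal B)$ for $j\ge0$. By Theorem \ref{thm:entropy} we may assume that $\log|A_j|\le2^jh$ for all $j$, where $h=o(k)$ as $\delta\to0$.

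For a fixed unit vector $g$, Gaussian concentration gives $\PP(\,||\Pi g|-1|>r)\le2e^{-ckr^2}$. By a union bound, the following two statements hold with probability at least $1-Ce^{-ck}$. All distances in $A_0\cup\{0\}$ are multiplied by factors in $[\frac12,\frac32]$. For every $j$, all distances between $A_j$ and $A_{j+1}$ are multiplied by at most $1+2^{j/2}$.

For $g\in S(\mathcal B)$ with nearest points $g_j\in A_j$, we obtain
\[
|\Pi g-\Pi g_0|\le\sum_{j\ge0}(1+2^{j/2})2^{1-j}\delta'\le11\delta' .
\]
In particular $|\Pi g|\le C$. By Kirszbraun's theorem, the inverse of $\Pi$ on $\Pi A_0$ extends to a $2$-Lipschitz map $R:\RR^k\to\ell^2$. It satisfies $\|R(\Pi g)-g\|\le23\delta'=\delta$.
\end{proof}

\begin{remark}
Discarding the levels above $N$ achieves accuracy $\delta$ only if $(N+1)!\ge1/\delta$. The resulting dimension exceeds every fixed power of the one in (ii). Part (i) applies to any reservoir, including the neural differential equations of \citet{AGTZ}. Part (ii) concerns random projections of the signature, and we do not claim it for those equations.
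\end{remark}

\subsection{Real and Fake Brownian Motions}

We now ask whether a path of bounded variation can pass for a Brownian one. The case of Black--Scholes log-prices follows by a linear change of the coordinates $(t,x)$. The bound on $V$ below expresses that a plausible fake should not have far more realized variance than the real process.

\begin{theorem}\label{thm:fake}
Let $B$ be a standard Brownian motion in $\RR^d$.
\begin{enumerate}
\item[(i)] Let $0<\varepsilon<1/4$. For large $N$ there is a Borel set $E_N\subset T^N$ with
\[
\PP(S^N(B)\in E_N)\le Ce^{-\sqrt N}
\]
which contains $S^N(x)$ for every $x\in\mathcal F\big(q^{(1/2-\varepsilon)N},q^{\varepsilon^2N}\big)$. It also contains $S^N(x)$ for every $x$ with $\len(x)\le q^{(1/4-\varepsilon)N}$.
\item[(ii)] For every $N$ there is an absolutely continuous process $Y$ such that $S^N_{[0,t]}(Y)$ and $S^N_{[0,t]}(B)$ have the same law for each $t\in[0,1]$. There is a Brownian motion $W$ on the same probability space such that, for every fixed $v>0$, with probability tending to one as $N\to\infty$,
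\[
\sup_t|Y_t-W_t|\le Nq^{-N/2}\qquad\text{and}\qquad Y\in\mathcal F\big(Nq^{N/2},q^{vN}\big).
\]
\end{enumerate}
\end{theorem}

Thus the critical length is $q^{N/2+o(N)}$, which is the length of a Brownian path sampled at the time scale $q^{-N}$. Below it, one test rejects all plausible fakes at once and needs no model of the forger. Above it, no classifier based on $S^N$ does better than guessing. Part (i) is not a dimension count, since $\pi(\mathcal B)$ already has positive volume by Proposition \ref{prop:volume}.

\subsubsection{Detection}

\begin{proof}[Proof of Theorem \ref{thm:fake}(i)]
Let $L=q^{(1/2-\varepsilon)N}$ and $\Lambda=q^{\varepsilon^2N}$. Then
\[
\sum_{a=1}^N\log_q\rho_a=N^2\int_0^1\min\Big(\frac12-\varepsilon-s,\ \varepsilon^2-\frac s2\Big)\,ds+O(N)=-\Big(\frac14+\mu\Big)N^2+O(N),
\]
where $\mu=(\varepsilon+\varepsilon^2)^2-\varepsilon^2>0$. For the second class of paths take $L=q^{(1/4-\varepsilon)N}$ and $\Lambda=2L$. The sum then has the same form with $\mu=\varepsilon$. We treat both cases together.

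Apply Proposition \ref{prop:cover} with $n=N-b$ and with $\mathcal W$ the set of balanced words. Since $1/q\le\rho_a/\rho_{a-1}\le1$, condition \eqref{eq:theta} holds for
\[
\theta_a=\min\Big\{1,\ q^{2b}\big(q^{-1/q}(\rho_a/\rho_{a-1})^{d/q}\big)^{n-a}\Big\}.
\]
Taking the product, we find
\[
q^{-N^2}\le\Theta\le q^{2bn-n(n-1)/(2q)}\prod_{a=1}^{n-1}(\rho_a/\rho_0)^{d/q}.
\]
The number of classes is at most $\exp(CN^3q^{N-b})\le e^D$.

For $w\in\mathcal C$, the coordinate $S(x)^w$ varies within a class by at most $C^n\Theta\rho_0^{|w|_+}$. We have $|w|_+=Nd/q+O(b)$ and $\log_q\rho_a=O(N)$. Hence the image of each class under $\pi$ lies in a cube of side $\delta$, where
\[
\log_q\delta=-\frac{N^2}{2q}+\frac dq\sum_{a=1}^N\log_q\rho_a+O(N^{5/3})=-\Big(\kappa_{1/2}+\frac{d\mu}q\Big)N^2+O(N^{5/3}).
\]
By Proposition \ref{prop:volume} with $H=\frac12$, the vector $\pi(B)$ falls in the union of these cubes with probability at most
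\[
Ce^{-\sqrt N}+\big(e\,q^{-d\mu N^2/q+CN^{5/3}}\big)^D .
\]
The second term is negligible. Let $E_N$ consist of the tensors whose coordinates in $\mathcal C$ lie in a cube from either case.
\end{proof}

\subsubsection{Construction of the Fake}

Let $\mathbb A\subset T^N$ be the affine space of tensors with constant term $1$. For $0\le i\le d$, let $U_i$ be the vector field $g\mapsto g\otimes e_i$ on $\mathbb A$. These fields are divergence free, and multiplication by an element of $\mathbb A$ preserves Lebesgue measure. The process $g_t=S^N_{[0,t]}(B)$ has moments of all orders, and its generator is $U_0+\frac12\sum_{i=1}^dU_i^2$.

Let $\Delta_r$ be the algebra automorphism which multiplies the coordinate $w$ by $r^{|w|+|w|_0}$. Then $g_t$ has the law of $\Delta_{\sqrt t}\,g_1$. The determinant of $\Delta_r$ is $r^Q$, where $Q\le4Nq^N$.

\begin{lemma}\label{lem:score}
There is a Borel map $(t,g)\mapsto\psi_t(g)\in\RR^d$ such that, for all $t>0$, $f\in C_c^\infty(\mathbb A)$ and $1\le i\le d$,
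\[
\EE\,U_if(g_t)=-\EE\,\psi_t^i(g_t)f(g_t)\qquad\text{and}\qquad\EE|\psi_t(g_t)|^2\le Q/t .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be an independent element of $\mathbb A$ with standard Gaussian density $\varphi$. For $t\ge0$, the variable $\zeta\otimes g_t$ has the density $p_t(g)=\EE\,\varphi(g\otimes g_t^{-1})$. This is a positive Schwartz function, with seminorms locally bounded in $t$, and it solves $\partial_tp=-U_0p+\frac12\sum_iU_i^2p$.

Multiply the equation by $\log(1+p/\epsilon)$, integrate by parts and let $\epsilon\downarrow0$. For the entropy $h(t)=-\int p_t\log p_t$ this gives de Bruijn's identity
\[
h(t)-h(0)=\frac12\int_0^t\mathcal I(s)\,ds,\qquad\mathcal I(s)=\sum_{i=1}^d\int\frac{(U_ip_s)^2}{p_s}.
\]

The variable $Z_t=\Delta_{1/\sqrt t}(\zeta\otimes g_t)$ has the law of $(\Delta_{1/\sqrt t}\,\zeta)\otimes g_1$. Its second moments are bounded for $t\ge1$, so its entropy is bounded above. Hence $h(t)\le\frac Q2\log t+O(1)$ as $t\to\infty$, and therefore $\liminf_{t\to\infty}t\,\mathcal I(t)\le Q$.

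For $f\in C_c^\infty(\mathbb A;\RR^d)$, integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\EE\sum_{i=1}^dU_if_i(Z_t)\Big|^2\le t\,\mathcal I(t)\;\EE|f(Z_t)|^2 .
\]
Since $Z_t$ converges in law to $g_1$, we obtain $|\EE\sum_iU_if_i(g_1)|^2\le Q\,\EE|f(g_1)|^2$. The Riesz representation theorem provides $\psi_1$. By scaling, $\psi_t=t^{-1/2}\psi_1\circ\Delta_{1/\sqrt t}$ has the required properties.
\end{proof}

The fake is an exponential moving average of a Brownian motion, corrected by half of the score $\psi_t$. With $\lambda=q^N$, it solves
\begin{equation}\label{eq:fake}
\dot Y_t=\lambda z_t-\tfrac12\,\psi_t\big(S^N_{[0,t]}(Y)\big),\qquad z_t=z_0+W_t-Y_t ,
\end{equation}
where $z_0$ is centred Gaussian with covariance $(2\lambda)^{-1}\mathrm{Id}$.

\begin{proof}[Proof of Theorem \ref{thm:fake}(ii)]
\emph{Step 1: existence and law.} On $\mathbb A\times\RR^d$ put $u_t(g,z)=\lambda z-\frac12\psi_t(g)$ and
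\[
\mathcal L_t=U_0+\sum_{i=1}^du_t^i\,(U_i-\partial_i)+\frac12\sum_{i=1}^d\partial_i^2 ,
\]
where $\partial_i=\partial/\partial z_i$. Let $\nu_t$ be the product of the laws of $g_t$ and $z_0$. Gaussian integration by parts and Lemma \ref{lem:score} give
\[
\int u_t^i\,\phi\,d\nu_t=\frac12\int(U_i+\partial_i)\phi\,d\nu_t
\]
for every smooth $\phi$ with compact support. Taking $\phi=(U_i-\partial_i)f$ for such an $f$, we find
\[
\int\mathcal L_tf\,d\nu_t=\int\Big(U_0+\frac12\sum_{i=1}^dU_i^2\Big)f\,d\nu_t=\frac d{dt}\int f\,d\nu_t .
\]
So $(\nu_t)$ is a weakly continuous solution of the Fokker--Planck equation for $\mathcal L_t$. Moreover
\begin{equation}\label{eq:speed}
\int|u_t|^2\,d\nu_t\le\frac{\lambda d}2+\frac Q{4t}\le\frac{CN\lambda}t .
\end{equation}
The coefficients of $\mathcal L_t$ are therefore integrable with respect to $d\nu_t\,dt$ on $[0,1]$.

Under these two conditions, the superposition principle \citep[Theorem 2.5]{Trevisan} provides a continuous solution $(\tilde g_t,z_t)$ of the martingale problem for $\mathcal L_t$ whose law at each time $t$ is $\nu_t$. Put $Y_t=\int_0^tu_s(\tilde g_s,z_s)\,ds$. By L\'evy's characterization, $W_t=z_t-z_0+Y_t$ is a Brownian motion. The component $\tilde g$ has no martingale part, starts at $1$ and solves $d\tilde g=\tilde g\otimes(e_0\,dt+dY)$. Hence $\tilde g_t=S^N_{[0,t]}(Y)$, equation \eqref{eq:fake} holds, and the laws are as claimed.

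\emph{Step 2: length and distance.} Write $O_\PP(a_N)$ for random variables whose quotients by $a_N$ are tight as $N\to\infty$. By \eqref{eq:speed},
\[
\len(Y)\le\|\dot Y\|_{L^{3/2}[0,1]}=O_\PP(\sqrt{N\lambda}).
\]
Consider a grid of mesh $\lambda^{-4}$. Every $z_t$ has the law of $z_0$, so the maximum of $|z_t|$ over the grid is $O_\PP(\sqrt{N/\lambda})$. Uniformly over the cells of the grid, $W$ oscillates by $O_\PP(\lambda^{-1})$. By H\"older's inequality, $Y$ oscillates on a cell by at most $\lambda^{-4/3}\|\dot Y\|_{L^{3/2}}$.

Let $R=Y-W=z_0-z$. With probability tending to one we thus have
\[
\len(Y)\le L:=N\sqrt\lambda\qquad\text{and}\qquad\sup_t|R_t|\le\eta:=N/\sqrt\lambda .
\]

\emph{Step 3: the $2$-variation.} We work on this event and take any partition of $[0,1]$. The intervals on which $Y$ has length at most $\eta$ contribute at most $\frac32\eta L=\frac32N^2$ to the sum defining $V(Y)^2$. There are at most $L/\eta=\lambda$ other intervals.

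Define the It\^o integrals $M_t=\int_0^tdW_u\otimes R_u$ and $\mathbb W_{s,t}=\int_s^tdW_u\otimes W_{s,u}$. Integration by parts gives
\[
\int_s^tY_{s,u}\otimes dY_u=\int_s^tR_{s,u}\otimes dY_u+W_{s,t}\otimes(W_{s,t}+R_t)-\mathbb W_{s,t}-M_{s,t}.
\]
So an interval $[s,t]$ contributes at most
\[
C\big(|W_{s,t}|^2+|\mathbb W_{s,t}|+|M_{s,t}|+\eta^2+\eta\len(Y;[s,t])\big).
\]

Fix $p\in(2,3)$. Almost surely, $W$ has finite $p$-variation and $\mathbb W$ has finite $p/2$-variation \citep[Chapter 13]{FV}. By the inequality of \citet{Lepingle}, the expected $p$-variation of $M$ is at most a constant depending on $p$ and $d$ times $(\EE\int_0^1|R_t|^2dt)^{1/2}\le C\lambda^{-1/2}$. Summing over at most $\lambda$ intervals with H\"older's inequality, we obtain
\[
V(Y)^2=O_\PP\big(N^2+\lambda^{1-2/p}+\lambda^{1/2-1/p}\big).
\]
Choosing $p$ with $1-2/p<v$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

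Up to lower order terms in the exponent, the signature of a path of bounded length, known to accuracy $q^{-n^2/2}$, carries $q^n$ bits. Random projections and signatures on nested partitions both store it at this cost, and no stable feature set does better. This gives a quantitative form to the observation of \citet{AGTZ} that small randomized feature sets can lose little information.

The same two estimates show that level $N$ detects a lack of Brownian roughness down to the time scale $q^{-N}$. Equation \eqref{eq:fake} shows that it sees no further: a process with finite speed reproduces the Brownian law of the truncated signature exactly.

Several questions remain open. Without a bound on the $2$-variation, we only locate the critical length between $q^{N/4}$ and $q^{N/2}$. Our results are asymptotic, and neither the test nor the readout comes with an efficient algorithm. It would also be interesting to know whether a controlled differential equation with random vector fields attains the dimension in Theorem \ref{thm:JL}.

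\end{document}
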